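# Koopman Mode Decompositions without Forward Invariance: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This manuscript determines when the state of a dynamical system is the sum of a series of Koopman eigenfunctions. The vector field is locally Lipschitz, and the workspace is any compact set, forward invariant or not. Necessary and sufficient conditions are given for the continuous eigenfunctions to be complete, and for the state to have a mode series that converges unconditionally in the uniform norm. A planar quintic system has the first property but not the second. When the minimal sets are hyperbolic, both hold exactly when the largest invariant subset of the workspace is a finite union of equilibria and periodic orbits. If in addition the field is smooth and these orbits are nonresonant, the eigenfunctions can be given any finite smoothness, and over a Lipschitz domain they diagonalize a compact Liouville operator between two Sobolev spaces. The state then has a convergent mode series on the whole basin of each such sink or limit cycle, even where the classical expansion diverges. These series are in general redundant. In contrast, for an entire field, an unconditionally convergent mode series in the space of the exponential dot product kernel forces every solution to be entire.

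## 1. Introduction

The subject of this manuscript is the existence of Koopman modes. Dynamic mode decomposition (DMD) seeks to represent the solutions of $\dot x=f(x)$ as
$$x(t)=\sum_{m=1}^\infty \xi_m e^{\lambda_m t}\varphi_m(x(0)),\tag{1.1}$$
where the $\varphi_m$ are eigenfunctions of the Liouville operator $A_fg=\nabla g\cdot f$ and the vectors $\xi_m$ are the Koopman modes [2].

Rosenfeld and Kamalapurkar [1] stressed that (1.1) need not exist. A complete family of eigenfunctions yields only
$$x=\lim_{M\to\infty}\sum_{m=1}^M\xi_{m,M}\varphi_m(x),\tag{1.2}$$
with weights that change with $M$. They noted that orthonormal eigenbases and atomic decompositions, which would give a series, are rare. Their remedy was to make $A_f$ compact between two different reproducing kernel Hilbert spaces (RKHSs), without assuming forward invariance, and to use its singular functions. This produces modes but gives up the exponentials. Two questions remain: which systems satisfy (1.2), and which satisfy (1.1)?

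Earlier answers concern special geometries. On a compact invariant set, completeness is equivalent to equicontinuity, by the theory of almost periodic functions [15]. Korda and Mezić [5] proved completeness on the finite time flow-out of a nonrecurrent set. Lan and Mezić [9] and Kvalheim and Revzen [8] constructed eigenfunctions on basins of attraction. Kvalheim and Arathoon [7] characterized linearizing embeddings of compact flows and of basins through torus actions and asymptotic phase, and obstructions arising from multiple limit sets appear in [10]. Such embeddings recover the state as a nonlinear function of eigenfunctions.

Less is known about series. Mezić [3] obtained them for observables that are suitably analytic in eigenfunction coordinates. Page and Kerswell [4] showed that the resulting expansion of the state can break down well inside a basin.

Let $X$ be a compact workspace and $S$ its largest invariant subset. The following results are established here.

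1. For locally Lipschitz $f$, (1.2) holds uniformly on $X$ with continuous eigenfunctions if and only if the flow on $S$ is equicontinuous and trajectories near $S$ are shadowed in phase by trajectories in $S$ (Theorem 4.3).
2. The series (1.1) exists, with unconditional uniform convergence, if and only if the Fourier series on $S$ converges absolutely and uniformly and the shadowing holds in the Wiener norm (Theorem 4.3). This is strictly stronger, even for planar polynomial systems (Example 2).
3. If $f$ is $C^1$ and its minimal sets in $X$ are hyperbolic, both properties are equivalent to $S$ being a finite union of equilibria and periodic orbits (Corollary 4.5).
4. If in addition $f$ is smooth and these orbits are nonresonant, the series can be made to converge in $C^k$ for any finite $k$. It diagonalizes a compact Liouville operator, and it can be made to converge on whole basins (Section 5).
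5. Finite smoothness cannot be replaced by $C^\infty$ (Example 1). For entire $f$ and RKHSs of entire functions, an unconditionally convergent series forces every solution to exist for all complex time (Theorem 6.1).

The constructions use Laplace averages along trajectories, as in [11, 6], with a cutoff that allows trajectories to leave the workspace. Integrals of eigenfunctions are converted into series by a device of Wolff [12], which was applied to exponential sums in [13].

## 2. Eigenfunctions, Modes, and Reproducing Kernel Hilbert Spaces

Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and let $X\subset\mathbb R^n$ be compact and nonempty. Only the values of $f$ near $X$ matter. Hence, except in Corollary 5.5 and Section 6, $f$ is taken to have compact support, and its flow is denoted by $\Phi_t$.

A *trajectory* is a solution $\gamma:I\to X$ on a compact interval. Two points of $X$ are on the same *orbit* if a trajectory passes through both. The sets
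$$S_\pm=\{x:\Phi_tx\in X\text{ whenever }\pm t\ge0\},\qquad S=S_+\cap S_-,$$
are compact unions of orbits, possibly empty.

An *eigenfunction* with eigenvalue $\lambda\in\mathbb C$ is a function $\varphi\in C(X)$ such that $\varphi(\gamma(t))=e^{\lambda(t-s)}\varphi(\gamma(s))$ along every trajectory. It is *neutral* if $\operatorname{Re}\lambda=0$. Since it is bounded, it vanishes on $S_-$ if $\operatorname{Re}\lambda<0$ and on $S_+$ if $\operatorname{Re}\lambda>0$.

The eigenfunctions are *complete* if their span is dense in $C(X)$. This span is a unital algebra closed under conjugation. By the Stone–Weierstrass theorem, completeness is equivalent to separation of points, and also to (1.2) with uniform convergence.

**Definition 2.1.** A *mode series* for $g\in C(X)$ is an expansion $g=\sum\varphi_m$ in eigenfunctions such that $\sum|\varphi_m|$ converges uniformly on $X$. *Koopman modes exist on $X$* if every coordinate function has a mode series.

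This is precisely unconditional convergence in $C(X)$. It gives (1.1) uniformly over all trajectories, whatever their duration. An RKHS of continuous functions on $X$ embeds continuously in $C(X)$, by the closed graph theorem. Hence every expansion in an orthonormal basis, Riesz basis, or frame of eigenfunctions of such a space is a mode series.

For a function $u$ on an interval $I$, the *Wiener norm* $\|u\|_{W(I)}$ is the infimum of the total variations of the complex measures $\nu$ with $u(t)=\int e^{i\omega t}d\nu(\omega)$ on $I$. Vector valued functions are measured by components. Three elementary facts will be used.

**(W1)** The norm dominates the supremum norm. It is unchanged by affine reparametrization, by conjugation, and by multiplication with $e^{i\omega t}$. If $v$ vanishes outside a subinterval $I'\subset I$, then $\|uv\|_{W(I)}\le\|u\|_{W(I')}\|v\|_{W(I)}$.

**(W2)** For compact $I$, $\|e^{\lambda t}\|_{W(I)}=\max_I|e^{\lambda t}|$. This holds because $e^{-a|t|}$ is the Fourier transform of a probability measure.

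**(W3)** Carlson's inequality states that $\|u\|_{W(\mathbb R)}^2\le\|u\|_2\|u'\|_2$. A Lipschitz function on a compact interval may be extended linearly to zero over two unit intervals, which gives
$$\|u\|_{W(I)}^2\le(\|u\|_2+2\|u\|_\infty)(\|u'\|_2+2\|u\|_\infty).$$

For $h\in C(X)$, set $\|h\|_W=\sup_\gamma\|h\circ\gamma\|_{W(I)}$, where the supremum is over all trajectories. An exponential attains its largest modulus at an endpoint, so (W2) gives, for every mode series,
$$\Big\|\sum\varphi_m\Big\|_W\le2\max_X\sum|\varphi_m|.\tag{2.1}$$

## 3. Eigenfunctions without Forward Invariance

Section 3.1 shows in one variable how a series can converge where the classical expansion does not. Section 3.2 constructs the eigenfunctions needed for a general workspace.

### 3.1. A Device from Classical Function Theory

By Vitali's covering theorem, a strip $\Sigma=\{a<\operatorname{Re}z<b\}$ is the union of a null set and a sequence of disjoint closed discs. Let $z_m$ and $r_m$ be their centers and radii.

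**Lemma 3.1** (after Wolff [12])**.** *Let $F$ be holomorphic on $\Sigma$ with values in a Banach space. Suppose that $\|F(c+i\omega)\|\le M/(1+\omega^2)$ and $\frac1{2\pi}\int F(c+i\omega)\,d\omega=h$ for all $c\in(a,b)$. Then*
$$h=\sum_m\frac{r_m^2}{2(b-a)}F(z_m),$$
*and the norms of the terms sum to at most $M/2$.*

*Proof.* The area integral of $F$ over $\Sigma$ is $2\pi(b-a)h$, and that of $\|F\|$ is at most $\pi(b-a)M$. By the mean value property, the integral of $F$ over the $m$-th disc is $\pi r_m^2F(z_m)$. ∎

**Example 1.** Consider $\dot x=-x+x^2$ on $X=[0,c]$, where $\frac12<c<1$. With $\varphi=x/(1-x)$, the eigenfunctions are the constants and the multiples of $\varphi^z$ for $\operatorname{Re}z>0$. Only the integer powers are $C^\infty$. The power series of $x=\varphi/(1+\varphi)$ diverges for $x\ge\frac12$, so the state has no mode series in $C^\infty$ eigenfunctions. This is the phenomenon of [4].

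However, $\int_0^\infty\frac{u}{1+u}u^{-z-1}du=\pi/\sin\pi z$ for $0<\operatorname{Re}z<1$. Mellin inversion and Lemma 3.1, with $a=\frac14$ and $b=\frac34$, give
$$x=\sum_m\frac{\pi r_m^2}{\sin\pi z_m}\Big(\frac{x}{1-x}\Big)^{z_m},\qquad 0\le x<1.$$
This is a mode series on every $[0,c]$.

### 3.2. Eigenfunctions of Several Variables

Fix a smooth function $d\ge0$ whose zero set is $X$ and which is constant outside a ball. Fix a smooth $\kappa:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ near $0$. For $h\in C_c(\mathbb R^n)$ and $\eta>0$, define
$$h^\eta(x,t)=h(\Phi_tx)\,\kappa\Big(\frac1\eta\int_0^td(\Phi_sx)\,ds\Big),\qquad E_\lambda h(x)=\int_{\mathbb R}e^{-\lambda t}h^\eta(x,t)\,dt.\tag{3.1}$$

**Lemma 3.2.** *Let $Q$ be compact and disjoint from $S_-$. There are $T,\eta_0>0$ such that, for $\eta\le\eta_0$ and $h$ supported in $Q$, the function $h^\eta$ vanishes for $t\ge T$. If $\operatorname{Re}\lambda<0$, then $E_\lambda h$ is an eigenfunction with eigenvalue $\lambda$.*

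*Proof.* The backward solution through each point of $Q$ meets the complement of $X$. By compactness, there are $T,\eta_0>0$ with $\int_{-T}^0d(\Phi_sy)\,ds\ge\eta_0$ for all $y\in Q$. Taking $y=\Phi_tx$ proves the first claim. The integral defining $E_\lambda h$ therefore converges uniformly in $x$.

If $\Phi_{[0,s]}x\subset X$, then $h^\eta(\Phi_sx,t)=h^\eta(x,t+s)$. A change of variables gives the eigenfunction relation. ∎

Entry and exit times of a workspace are generally discontinuous. The next proposition supplies continuous substitutes.

**Proposition 3.3.** *There are continuous functions $\tau_\pm:X\to[0,\infty]$ and continuous maps $\Pi_\pm:X\setminus S_\pm\to\ell^1$ with the following properties.*

1. *$\tau_\pm$ is infinite exactly on $S_\pm$. Where finite, $\tau_-$ increases and $\tau_+$ decreases at unit speed along trajectories.*
2. *The fibers of $\Pi_\pm$ are exactly the orbits in $X\setminus S_\pm$.*

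*Moreover, eigenfunctions separate any two points of $X$ that do not both lie in $S$.*

*Proof.* By time reversal it suffices to treat $S_-$. For each rational open ball whose closure misses $S_-$, choose a continuous $h\ge0$ that is positive exactly on that ball. Let $\eta$ range over the reciprocals of integers allowed by Lemma 3.2. Enumerate the resulting functions $E_{-1}h$ as $\psi_1,\psi_2,\dots$, scaled so that $0\le\psi_j\le2^{-j}$.

Since $E_{-1}h(x)>0$ whenever $h(x)>0$, the eigenfunction $\psi=\sum\psi_j$ vanishes exactly on $S_-$. Set $\tau_-=-\log\psi$ and $\Pi_-=(\psi_j/\psi)_j$. Then property 1 holds, and $\Pi_-$ is constant on orbits.

Suppose that $\Pi_-(x)=\Pi_-(y)$. Using balls that shrink to $y$, and letting $\eta\to0$, one obtains times $t_i$ with
$$\Phi_{t_i}x\to y,\qquad \int_0^{t_i}d(\Phi_sx)\,ds\to0.$$
These times are bounded above because $y\notin S_-$, and bounded below because $x\notin S_-$. A limit point gives a trajectory through $x$ and $y$.

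Finally, $(\Pi_-,\tau_-)$ is injective on $X\setminus S_-$. Thus the $\psi_j$ separate each point outside $S_-$ from every other point of $X$. ∎

## 4. The Existence of Koopman Modes

Consider the following two conditions. Both hold vacuously if $S$ is empty.

**(E)** The maps $\Phi_t|_S$, $t\in\mathbb R$, are equicontinuous.

**(P)** For each $\epsilon>0$ there is a $\delta>0$ such that, for every trajectory $\gamma:I\to X$ staying within $\delta$ of $S$, some trajectory $\gamma^*:I\to S$ satisfies $\sup_I|\gamma-\gamma^*|\le\epsilon$.

No reparametrization of time is allowed in (P), and $\delta$ does not depend on $I$.

Under (E), the map $t\mapsto\Phi_t|_S$ is almost periodic with values in $C(S;\mathbb R^n)$. By the Bohr–Bochner theory [15], the limits
$$a_\omega(x)=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\omega t}\Phi_tx\,dt$$
exist uniformly on $S$, vanish for all but countably many $\omega$, and determine $\Phi_tx$. Their components are neutral eigenfunctions on $S$, and they separate its points. The stronger pair of conditions is as follows.

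**(E′)** Condition (E) holds, and $\sum_\omega|a_\omega|$ converges uniformly on $S$.

**(P′)** Condition (P) holds with $\|\gamma-\gamma^*\|_{W(I)}$ in place of $\sup_I|\gamma-\gamma^*|$.

The compact sets $N_R=\{\tau_-\ge R,\ \tau_+\ge R\}$ decrease to $S$. A trajectory meets $N_R$ in a subinterval, and spends time at most $R$ in each of the sets $\{\tau_\pm\le R\}$.

Call $h\in C(X)$ *transient* if it satisfies both of the following.

- **(T1)** $\|h-h_j\|_W\to0$ for some functions $h_j\in C(X)$, each of which is uniformly Lipschitz in time along trajectories.
- **(T2)** The supremum of $\|h\circ\gamma\|_{W(I)}$ over trajectories in $N_R$ tends to $0$ as $R\to\infty$.

Transient functions form a linear space. By (W2), this space contains every eigenfunction that is not neutral.

**Lemma 4.1.** *Every transient function has a mode series.*

*Proof.* It will be shown that a transient $h$ has $\|h\|_W<\infty$, and that for each $\epsilon>0$ there is a finite sum of non-neutral eigenfunctions with
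$$\Big\|h-\sum\varphi_m\Big\|_W\le\epsilon,\qquad\sum|\varphi_m|\le16\|h\|_W+\epsilon.\tag{4.1}$$
The remainder is again transient. Applying (4.1) to successive remainders, with $\epsilon=2^{-j}$, then produces a mode series.

*Step 1: splitting.* Let $\theta_R$ equal $1$ on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between. Set $\theta_R(\infty)=0$. By (W3), $\|\theta_R\|_{W(\mathbb R)}\le(16/3)^{1/4}<2$. Write
$$1=\theta_R(\tau_-)+\big(1-\theta_R(\tau_-)\big)\theta_R(\tau_+)+\big(1-\theta_R(\tau_-)\big)\big(1-\theta_R(\tau_+)\big).$$
The three terms have norms $\|\cdot\|_W$ at most $2$, $6$, and $9$.

The third term is supported in $N_R$. By (W1) and (T2), its product with $h$ is arbitrarily small for large $R$. In the other two products, (T1) allows $h$ to be replaced, with an arbitrarily small error, by a function that is Lipschitz along trajectories. Those products have finite norm by (W3).

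By scaling and time reversal, it now suffices to treat the following case. The function $h$ is $L$-Lipschitz along trajectories, vanishes where $\tau_-\ge R_0$, and satisfies $\|h\|_W<1$. It must be approximated in $\|\cdot\|_W$ by finite sums with $\sum|\varphi_m|\le2$. Assume $L\geq1$, and abbreviate $\tau=\tau_-$, $\Pi=\Pi_-$, $\theta=\theta_{R_0}$, and $Z=\{\tau\le2R_0\}$.

*Step 2: reduction to finitely many orbits.* Fix $\delta\in(0,1)$. For $y\in\Pi(Z)$, the set $Z\cap\Pi^{-1}(y)$ is a trajectory, parametrized by $\tau$ over a compact interval $I_y$. On it, $h=u_y\circ\tau$, where $u_y$ is the Fourier transform of a measure of total variation less than $1$.

Let $J_y$ be the closed $\delta$-neighborhood of $I_y$. Let $U_y$ be the composition of $u_y$ with the nondecreasing affine map of $J_y$ onto $I_y$. Then $\|U_y\|_{W(\mathbb R)}<1$, the function $U_y$ is $L$-Lipschitz on $J_y$, and $|U_y-u_y|\le L\delta$ on $I_y$.

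Since $Z$ is compact, $y$ has a neighborhood $O_y$ in $\ell^1$ such that
$$\tau(x)\in J_y,\qquad|h(x)-U_y(\tau(x))|<2L\delta\qquad\text{whenever }x\in Z,\ \Pi(x)\in O_y.$$
Cover $\Pi(Z)$ by finitely many of these neighborhoods $O_i$. Choose continuous functions $\rho_i\ge0$ on $\ell^1$, vanishing outside $O_i$, whose sum is at most $1$ and equals $1$ on $\Pi(Z)$. Then
$$h-\sum_i\rho_i(\Pi)\,(\theta U_i)(\tau)=\theta(\tau)\sum_i\rho_i(\Pi)\big(h-U_i(\tau)\big),$$
where both sides are taken to be zero on $S_-$.

Along a trajectory, each $\rho_i(\Pi)$ is constant. If it is positive, then on the part of the trajectory lying in $Z$, the function $h-U_i(\tau)$ is $2L$-Lipschitz and bounded by $2L\delta$. That part has duration at most $2R_0$. By (W1) and (W3), the right side has norm $O(\sqrt\delta)$, with a constant depending only on $L$ and $R_0$.

*Step 3: exponentials.* For small $a>0$, (W3) gives $\|e^{at}\theta\|_{W(\mathbb R)}<2$. Hence
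$$(\theta U_i)(t)=\int e^{(-a+i\omega)t}\,d\nu_i(\omega)$$
for a measure $\nu_i$ of total variation less than $2$. The map $\omega\mapsto e^{-a|t|+i\omega t}$ is bounded and continuous into $W(\mathbb R)$, since translation is continuous in $L^1$. Therefore $\theta U_i$ is a limit in $W([0,\infty))$ of finite sums $\sum_jc_{ij}e^{(-a+i\omega_{ij})t}$ with $\sum_j|c_{ij}|<2$.

The functions $c_{ij}\,\rho_i(\Pi)\,e^{(-a+i\omega_{ij})\tau}$, extended by zero on $S_-$, are continuous eigenfunctions. Their moduli sum to at most $2$, and their sum gives the required approximation. ∎

**Lemma 4.2.** *If (P) holds, then every neutral eigenfunction on $S$ extends to an eigenfunction on $X$ with the same eigenvalue.*

*Proof.* Let $i\omega$ be the eigenvalue, and let $b$ be any continuous extension to $X$. Write $\operatorname{osc}(b,\gamma)$ for the diameter of the set $\{e^{-i\omega t}b(\gamma(t)):t\in I\}$. It is zero for trajectories in $S$. By (P) and the uniform continuity of $b$,
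$$\sup_{\gamma\subset N_R}\operatorname{osc}(b,\gamma)\to0\qquad(R\to\infty).\tag{4.2}$$

If $x\in S_+$, then $\Phi_tx\in N_R$ for $t\ge R$. Thus $e^{-i\omega t}b(\Phi_tx)$ converges uniformly on $S_+$ as $t\to\infty$, and likewise on $S_-$ as $t\to-\infty$. These limits extend the given function to an eigenfunction on $S_+\cup S_-$. From now on, let $b$ be a continuous extension of that eigenfunction to $X$. It still satisfies (4.2).

The function $\ell=\tau_++\tau_-$ is constant on orbits, and is finite exactly on $X'=X\setminus(S_+\cup S_-)$. Let $\epsilon(l)$ be the supremum of $\operatorname{osc}(b,\gamma)$ over trajectories with $\ell\ge l$. Then $\epsilon(l)\to0$ as $l\to\infty$. To see this, fix $R$ and divide a trajectory into a piece in $N_R$ and at most two pieces of duration at most $R$. As $\ell\to\infty$, the short pieces have subsequences converging to trajectories in $S_+\cup S_-$, where the oscillation is zero. The remaining piece is controlled by (4.2).

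The map $\Theta=(\Pi_-,\ell)$ on $X'$ has the orbits as its fibers, and it is proper because the sets $\{\ell\le l\}$ are compact. For $y\in\Theta(X')$, let $l_y$ be the value of $\ell$ on the fiber. Choose $c_y\in\mathbb C$ so that $|b-c_ye^{i\omega\tau_-}|\le\epsilon(l_y)$ on that fiber. By properness, $y$ has a neighborhood over which $|\ell-l_y|<1$ and
$$|b-c_ye^{i\omega\tau_-}|<\epsilon(l_y)+e^{-l_y}\le\epsilon(\ell-1)+e^{1-\ell}.$$

Take a subordinate locally finite partition of unity $(\rho_y)$ on the metric space $\Theta(X')$. Define $\varphi=\sum_y\rho_y(\Theta)c_ye^{i\omega\tau_-}$ on $X'$, and $\varphi=b$ elsewhere. This function satisfies the eigenfunction relation. It is continuous on $X'$, and $\varphi-b\to0$ as $\ell\to\infty$, so it is continuous on $X$. ∎

**Theorem 4.3.** *Let $f$ be locally Lipschitz and let $X$ be compact.*

1. *The eigenfunctions are complete if and only if (E) and (P) hold.*
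2. *Koopman modes exist on $X$ if and only if (E′) and (P′) hold.*

*Proof.* *Necessity.* Let $\gamma$ stay within $\delta$ of $S$. Let $\gamma^*$ be any trajectory in $S$ with $|\gamma(t_0)-\gamma^*(t_0)|\le\delta$ for some $t_0\in I$. For each eigenfunction $\varphi$,
$$\|\varphi\circ\gamma-\varphi\circ\gamma^*\|_{W(I)}\le\sup\{|\varphi(x)-\varphi(x')|:x,x'\in X,\ |x-x'|\le\delta\}.$$
If $\varphi$ is neutral, this follows by evaluating at $t_0$. Otherwise $\varphi$ vanishes on $S$, and it follows from (W2).

Consequently, for any finite sum of eigenfunctions, the left side tends to zero with $\delta$, uniformly over such pairs. The same conclusion in the supremum norm passes to uniform limits. Applied to the coordinates, it gives (P), and it gives (E) upon taking $\gamma$ in $S$. By (2.1), the conclusion in the Wiener norm passes to mode series, which gives (P′).

Finally, the terms of a mode series that are not neutral vanish on $S$. Thus $a_\omega$ is the sum of the terms with eigenvalue $i\omega$, and (E′) follows.

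*Sufficiency in part 1.* The components of the $a_\omega$ separate the points of $S$, and they extend to $X$ by Lemma 4.2. Proposition 3.3 separates all other pairs of points.

*Sufficiency in part 2.* Let $g$ be a coordinate function, and write $a_\omega$ for the corresponding component. By (E′), $g=\sum a_\omega$ on $S$. Moreover, the frequencies may be divided into finite blocks $\Omega_j$ such that $\sum_{\Omega_j}|a_\omega|\le\epsilon_j$ on $S$, where $\epsilon_j>0$ and $\sum\epsilon_j<\infty$.

Extend each $a_\omega$ by Lemma 4.2, and multiply the $j$-th block by
$$\frac{\epsilon_j}{\max\big(\epsilon_j,\sum_{\Omega_j}|a_\omega|\big)}.$$
This factor is constant on orbits and equals $1$ on $S$. The result is a mode series $p=\sum\tilde a_\omega$ on $X$ with $p=g$ on $S$.

It remains to check that $g-p$ is transient. Condition (T1) follows from (2.1), since $g$ and the partial sums of $p$ are Lipschitz along trajectories. If $\gamma$ stays near $S$ and $\gamma^*$ is given by (P′), then $(g-p)\circ\gamma^*=0$, and so
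$$\|(g-p)\circ\gamma\|_{W(I)}\le\|g\circ\gamma-g\circ\gamma^*\|_{W(I)}+\sum_\omega|\tilde a_\omega(\gamma(t_0))-\tilde a_\omega(\gamma^*(t_0))|.$$
The first term is small by (P′). The second is small because $x\mapsto(\tilde a_\omega(x))_\omega$ is uniformly continuous into $\ell^1$. This proves (T2), and Lemma 4.1 completes the proof. ∎

Part 1 decides when the singular functions of [1] can be eigenfunctions over some pair of universal spaces.

**Corollary 4.4.** *Let $X$ be the closure of its interior, and interpret $A_f$ as differentiation along trajectories. Conditions (E) and (P) hold if and only if there are RKHSs $H\subset\tilde H$, dense in $C(X)$, for which $A_f:H\to\tilde H$ is compact and has an orthonormal basis of right singular functions that are eigenfunctions.*

*Proof.* Such spaces give completeness at once. Conversely, choose linearly independent eigenfunctions $\varphi_m$ with dense span and $\|\varphi_m\|_\infty=1$. Choose weights $w_m>0$ inductively so that
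$$\sum_{m>j}w_m\le2^{-j}\min\Big\{\Big\|\sum_{m\le j}c_mw_m\varphi_m\Big\|_\infty:\max_{m\le j}|c_m|=1\Big\}\qquad\text{for all }j.$$
If $\sum c_mw_m\varphi_m=0$ with $|c_m|\le1$, then $\max_{m\le j}|c_m|\le2^{-j}$ for every $j$, so $c=0$.

The functions $w_m\varphi_m$ may therefore be declared an orthonormal basis of an RKHS $\tilde H$. The functions $2^{-m}(1+|\lambda_m|)^{-1}w_m\varphi_m$ likewise define $H$. In these bases $A_f$ is diagonal, and its entries tend to zero. ∎

In what follows, a *closed orbit* is an equilibrium or a periodic orbit.

**Corollary 4.5.** *Let $f$ be $C^1$, and suppose that every minimal set of the flow contained in $X$ is hyperbolic. The following are equivalent:*

1. *the eigenfunctions are complete;*
2. *Koopman modes exist on $X$;*
3. *$S$ is a finite union of closed orbits.*

The hypothesis holds for Axiom A flows, and for planar systems whose closed orbits are hyperbolic.

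*Proof.* Statement 2 implies statement 1. Assume statement 1. By (E), $S$ is a union of minimal sets. Hyperbolic sets are expansive [16]: two points whose solutions remain sufficiently close for all time lie on one short solution arc. Together with (E), this shows that each minimal set is covered by finitely many compact arcs, and so is a closed orbit. A hyperbolic closed orbit is the largest invariant set in some neighborhood, so by (E) it is relatively open in $S$. Compactness gives statement 3.

Assume statement 3. Condition (E′) holds because $C^1$ periodic functions have absolutely convergent Fourier series. Let $\gamma:[0,L]\to X$ stay within a small $\delta$ of one of the closed orbits. Consider the time one map in the case of an equilibrium, and the return map otherwise. The stable and unstable cone estimates show that the successive iterates $y_0,\dots,y_N$ along $\gamma$ lie within $C\delta(\varrho^j+\varrho^{N-j})$ of the fixed point, where $\varrho<1$. In the periodic case, the return times differ from the period by the same order. Matching phases at the middle iterate gives a trajectory $\gamma^*$ in $S$ with
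$$|\gamma(t)-\gamma^*(t)|+|\dot\gamma(t)-\dot\gamma^*(t)|\le C'\delta\big(e^{-ct}+e^{-c(L-t)}\big),$$
where $c,C'>0$ do not depend on $L$. Now (W3) gives (P′). ∎

**Example 2.** Completeness does not imply the existence of modes. For integers $p,q\ge1$, consider
$$\dot z=\big(i+i|z|^{2q}-|z|^{2p}\big)z$$
on the closed unit disc of $\mathbb C=\mathbb R^2$. Here $S=\{0\}$, so (E′) and (P) hold, and the eigenfunctions are complete. *Koopman modes exist if and only if $q\ge p$.*

Indeed, up to rotation and a shift of time, each nonzero trajectory is a piece of $e^{it}u(t)$, where
$$u(t)=(2pt)^{-1/(2p)}e^{i\beta(t)},\qquad\beta'(t)=(2pt)^{-q/p}.$$
Thus (P′) says that $\|u\|_{W([T,T'])}\to0$ as $T\to\infty$, uniformly in $T'$.

If $q\ge p$, then $|u|+t|u'|\le Ct^{-1/(2p)}$. In a piecewise linear dyadic partition of unity, the piece of $u$ near $t=2^j$ has norm $O(2^{-j/(2p)})$ by (W3). Summation gives (P′).

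If $q<p$, van der Corput's second derivative estimate gives
$$cT^{1-1/(2p)}\le\int_T^{2T}ue^{-i\beta}\,dt\le\|u\|_{W([T,2T])}\sup_\omega\Big|\int_T^{2T}e^{i\omega t-i\beta(t)}dt\Big|\le C\|u\|_{W([T,2T])}T^{(p+q)/(2p)}.$$
The norm is therefore at least a constant multiple of $T^{(p-q-1)/(2p)}$, and (P′) fails. The case $p=2$, $q=1$ is a globally asymptotically stable quintic system.

## 5. Recovering a Diagonalization of Compact Liouville Operators

The RKHSs of [1] consist of continuously differentiable functions, and this section treats that setting. Let $f$ be $C^\infty$, let $k\ge1$, and let $B$ be a closed ball containing $X$ in its interior.

Let $\mathcal M^k$ consist of the functions $g=\sum\varphi_m$ on $B$ for which $A_f\varphi_m=\lambda_m\varphi_m$ on $X$ and $\sum\|\varphi_m\|_{C^k(B)}<\infty$. With a submultiplicative norm on $C^k(B)$, the infimum of this sum makes $\mathcal M^k$ a Banach algebra.

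**Lemma 5.1.** *Every $h\in C_c^{k+2}(\mathbb R^n)$ that vanishes near $S$ belongs to $\mathcal M^k$.*

*Proof.* A partition of unity splits $h$ into two functions whose supports miss $S_-$ and $S_+$ respectively. By time reversal it suffices to treat the first.

By Lemma 3.2, $h^\eta$ vanishes for $t\ge T$. By Grönwall's inequality, its derivatives of order at most $k+2$ are $O(e^{C|t|})$ for some $C$. For $\operatorname{Re}\lambda<-C$, the map $\lambda\mapsto E_\lambda h$ is therefore holomorphic with values in $C^k(B)$. Two integrations by parts show that it is $O(|\lambda|^{-2})$ on any closed vertical strip in that half plane.

Since $A_f\int_0^td(\Phi_sx)\,ds=d(\Phi_tx)-d(x)$, it follows that
$$A_fh^\eta=\partial_th^\eta\qquad\text{for }x\in X.\tag{5.1}$$
Thus $A_fE_\lambda h=\lambda E_\lambda h$ on $X$. Fourier inversion at $t=0$ gives $h=\frac1{2\pi}\int E_{c+i\omega}h\,d\omega$, and Lemma 3.1 applies. ∎

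**Lemma 5.2.** *Suppose that $\varphi\in C^k(B)$ and $A_f\varphi=\lambda\varphi$ on $X$. For every smooth $G$ on $\mathbb C=\mathbb R^2$ with bounded derivatives,*
$$\|G\circ\varphi\|_{\mathcal M^k}\le C_\varphi\|G\|_{C^{k+2}}.$$

*Proof.* If $\operatorname{Re}\lambda=0$, expand $G$ into its angular components
$$G_j(w)=\frac1{2\pi}\int_0^{2\pi}e^{-ijs}G(e^{is}w)\,ds.$$
On a fixed disc, their $C^k$ norms are at most $C\|G\|_{C^{k+2}}/(1+j^2)$. The function $G_j\circ\varphi$ has eigenvalue $j\lambda$.

Otherwise, let $P$ be the Taylor polynomial of $G$ at $0$ of degree $k+1$ in $w$ and $\bar w$. Then $P\circ\varphi$ is a finite sum of eigenfunctions. Let $V$ be the product of $G-P$ with a fixed cutoff equal to $1$ on a disc containing $\varphi(B)$. Put $\beta=\lambda/\operatorname{Re}\lambda$, so that $|e^{\beta t}|=e^t$, and define
$$V_z(w)=\int_{\mathbb R}e^{-zt}V(e^{\beta t}w)\,dt,\qquad k+\tfrac12<\operatorname{Re}z<k+1.$$

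For $j\le k+2$, one has $|D^jV(w)|\le C\|G\|_{C^{k+2}}|w|^{k+2-j}$, and $V$ has compact support. Apply to $V(e^{\beta t}w)$ up to $k$ derivatives in $w$ and up to two in $t$. On the disc, the result is $O(e^{kt})$ for $t\ge0$ and $O(e^{(k+2)t})$ for $t\le0$. Hence $z\mapsto V_z$ is holomorphic with values in $C^k$ of the disc, with norm at most $C\|G\|_{C^{k+2}}|z|^{-2}$.

Since $V_z(e^{\beta s}w)=e^{zs}V_z(w)$, the function $V_z\circ\varphi$ has eigenvalue $z\operatorname{Re}\lambda$. Fourier inversion and Lemma 3.1 complete the proof. ∎

The relevant condition is again local to $S$.

**(L$_r$)** There are finitely many $C^r$ functions $\varphi_1,\dots,\varphi_N$ on a neighborhood $U$ of $S$, with $A_f\varphi_j=\lambda_j\varphi_j$ on $U\cap X$, such that $(\varphi_1,\dots,\varphi_N)$ is injective on $S$ and has injective differential at every point of $S$.

**Theorem 5.3.** *Let $r=n(k+3)+1$. If (L$_r$) holds, then $C^r(B)$ embeds continuously in $\mathcal M^k$. Conversely, if the coordinate functions lie in $\mathcal M^k$, then (L$_k$) holds. Thus the state has a mode series in every $\mathcal M^k$ if and only if (L$_r$) holds for every finite $r$.*

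*Proof.* For the converse, some partial sum of the series for the state has differential within $\frac12$ of the identity on $B$. That partial sum is an injective immersion, and it is a linear function of finitely many eigenfunctions.

Assume (L$_r$). The first step is to extend each local eigenfunction $\varphi$ to the whole workspace. Choose $\zeta\in C_c^\infty(U)$ equal to $1$ near $S$. On $X$, one has $(A_f-\lambda)(\zeta\varphi)=\varphi A_f\zeta$. The right side vanishes near $S$, so it can be written as $h_1+h_2$, where the supports miss $S_-$ and $S_+$ respectively. For small $\eta$ and large $T$, set
$$\tilde\varphi=\zeta\varphi+\int_0^Te^{-\lambda t}h_1^\eta(\cdot,t)\,dt-\int_{-T}^0e^{-\lambda t}h_2^\eta(\cdot,t)\,dt.$$
This function is $C^r$. By (5.1) and Lemma 3.2, $A_f\tilde\varphi=\lambda\tilde\varphi$ on $X$. Since $S$ is invariant and $T$ is finite, $\tilde\varphi=\varphi$ near $S$.

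Let $y=(y_1,\dots,y_{2N})$ list the real and imaginary parts of the extended eigenfunctions. The map $y$ is an injective immersion on a compact neighborhood $U_0$ of $S$. Take a fine smooth partition of unity $(b_\iota)$ on $\mathbb R^{2N}$ whose members are products of functions of one variable. Retain those whose supports meet $y(S)$.

If the partition is fine enough, each set $U_0\cap y^{-1}(\operatorname{supp}b_\iota)$ lies in a chart whose coordinates $y^\iota$ are $n$ of the components of $y$. A given $g\in C^r(B)$ equals $G_\iota(y^\iota)$ on that set, for some $G_\iota\in C_c^r(\mathbb R^n)$. Therefore
$$g=\sum_\iota b_\iota(y)\,G_\iota(y^\iota)\qquad\text{near }S.\tag{5.2}$$

By Lemma 5.2, $b_\iota(y)\in\mathcal M^k$ and $\|e^{i\alpha\cdot y^\iota}\|_{\mathcal M^k}\le C(1+|\alpha|)^{n(k+2)}$ for $\alpha\in\mathbb R^n$. The Fourier coefficients of $G_\iota$ on a large cube are $O((1+|\alpha|)^{-r})$, so its Fourier series converges absolutely in $\mathcal M^k$. Thus the right side of (5.2) lies in $\mathcal M^k$. Its difference from $g$ lies in $\mathcal M^k$ by Lemma 5.1, after extension from $B$. Continuity of the inclusion follows from the closed graph theorem. ∎

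Call a hyperbolic closed orbit *nonresonant* if its linearization is diagonalizable over $\mathbb C$ and, for all $j$ and all multi-indices $\alpha$ with $|\alpha|\ge2$:

- in the case of an equilibrium, the eigenvalues satisfy $\lambda_j\ne\alpha\cdot\lambda$;
- in the case of a periodic orbit, the multipliers of the return map satisfy $\mu_j\ne\mu^\alpha$.

Sternberg's theorem [14] states that a smooth vector field or diffeomorphism is smoothly conjugate to its linear part near such a fixed point. Hence (L$_\infty$) holds near a nonresonant equilibrium.

It also holds near a nonresonant periodic orbit. Let $P$ be the return map, $T(y)$ the return time, and $T_0$ the period. For all but countably many $a>0$, the map $(y,w)\mapsto(P(y),e^{-aT(y)}w)$ is nonresonant. Let $F$ be the last component of a linearization tangent to the identity, and put $\sigma=a^{-1}\log\partial_wF(\cdot,0)$. Differentiating the conjugacy equation in $w$ gives $\sigma\circ P-\sigma=T-T_0$. The displaced section $\{\Phi_{-\sigma(y)}y\}$ therefore has constant return time. In flow coordinates $(t,y)$ over it, with $P$ diagonalized, the required eigenfunctions are $e^{2\pi it/T_0}$ and $e^{\lambda_jt}y_j$, where $e^{\lambda_jT_0}=\mu_j$.

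**Corollary 5.4.** *Let $X$ be the closure of a bounded Lipschitz domain. Suppose that the minimal sets in $X$ are hyperbolic and that the closed orbits in $X$ are nonresonant. Take integers $k>n/2$ and $s>n(k+5)+1$, and let $H=H^s(X)$ and $\tilde H=H^k(X)$ be the Sobolev RKHSs. Then $S$ is a finite union of closed orbits if and only if there are eigenfunctions $\varphi_m\in\tilde H$ and vectors $\zeta_m\in H$ such that*
$$\sum_m(1+|\lambda_m|)\|\zeta_m\|_H\|\varphi_m\|_{\tilde H}<\infty$$
*and, for all $g\in H$,*
$$g=\sum_m\langle g,\zeta_m\rangle_H\,\varphi_m,\qquad A_fg=\sum_m\lambda_m\langle g,\zeta_m\rangle_H\,\varphi_m.$$

The second series converges to the compact operator $A_f:H\to\tilde H$ in trace norm. The modes $(\xi_m)_i=\langle x_i,\zeta_m\rangle_H$ do not depend on where the series is truncated.

*Proof.* Such an expansion gives Koopman modes, so Corollary 4.5 proves one direction.

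For the other, use a bounded extension operator to expand $g\in H$ in a Fourier series on a large cube. The coefficient of $e^{i\alpha\cdot x}$ is a functional on $H$ of norm $O((1+|\alpha|)^{-s})$. By Theorem 5.3, the function $e^{i\alpha\cdot x}$ has an expansion in $\mathcal M^{k+1}$ of total norm $O((1+|\alpha|)^{n(k+4)+1})$. Each of its terms satisfies
$$|\lambda|\,\|\varphi\|_{\tilde H}=\|A_f\varphi\|_{\tilde H}\le C\|\varphi\|_{C^{k+1}(B)}.$$
The resulting double series converges absolutely by the choice of $s$. ∎

The last result of this section removes the compact workspace, and $f$ is no longer cut off. For a nonresonant attracting closed orbit, let $\Lambda$ denote the classical Koopman eigenvalues. These are the nonnegative integer combinations of the $\lambda_j$ and, in the periodic case, of $\pm2\pi i/T_0$.

**Corollary 5.5.** *Let $S$ be a nonresonant attracting closed orbit of a smooth field, and let $\mathcal O$ be its basin. Let $g\in C^\infty(\mathcal O)$, $k\ge1$, and $R>0$. Then $g=\sum\varphi_m$ on $\mathcal O$, where:*

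1. *$\varphi_m\in C^k(\mathcal O)$ and $A_f\varphi_m=\lambda_m\varphi_m$ on $\mathcal O$;*
2. *$\sum\|\varphi_m\|_{C^k(Q)}<\infty$ for every compact $Q\subset\mathcal O$;*
3. *every $\lambda_m$ with $\operatorname{Re}\lambda_m>-R$ belongs to $\Lambda$.*

*For each $\lambda$ with $\operatorname{Re}\lambda>-R$, the sum of the terms with eigenvalue $\lambda$ is the same in all such expansions.*

*Proof.* Take as workspace a compact forward invariant neighborhood of $S$. Expand the right side of (5.2) in $\mathcal M^{k'}$, where $k'\ge k+2$. Each term is a product of at most $2N+n$ eigenfunctions supplied by Lemma 5.2. Hence the real parts of the eigenvalues are bounded, and property 3 holds if $k'$ is large.

Extend the terms from a small neighborhood of $S$ to $\mathcal O$ by $\varphi(x)=e^{-\lambda t}\varphi(\Phi_tx)$. A single $\Phi_t$ carries any given compact set into that neighborhood. The series therefore converges absolutely in $C^{k+2}$ on compact sets. Its sum $g_0$ equals $g$ near $S$.

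Write $g-g_0=\sum h_j$ as a locally finite sum, with $h_j\in C_c^{k+2}(\mathcal O\setminus S)$. Choose compact forward invariant sets $Q_j\subset\mathcal O$, possibly empty, such that $Q_j$ misses the support of $h_j$ and each compact subset of $\mathcal O$ lies in all but finitely many $Q_j$.

Define $E_\lambda h_j(x)=\int e^{-\lambda t}h_j(\Phi_tx)\,dt$ on $\mathcal O$, integrating over the maximal interval of existence. On any compact forward invariant workspace in $\mathcal O$ that contains the support of $h_j$, this agrees with (3.1). The bounds in the proof of Lemma 5.1 thus hold near $S$, and the eigenfunction relation carries them to every compact set. Fourier inversion and Lemma 3.1 expand $h_j$ on all of $\mathcal O$, using any strip of width one lying far enough to the left.

On $Q_j$, the integrand and its derivatives vanish for $t\ge0$. Consequently,
$$\|E_\lambda h_j\|_{C^k(Q_j)}\le\frac{C_j}{|\lambda|^2\,(|\operatorname{Re}\lambda|-C_j)}$$
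for $\operatorname{Re}\lambda<-C_j$. Choose the strip to the left of $-R$, and so far left that the $C^k(Q_j)$ norms of the terms sum to at most $2^{-j}$. Adding all of these series proves properties 1–3.

For uniqueness, evaluate the difference of two expansions along a forward solution. This gives $\sum_ie^{-a_it}P_i(t)=O(e^{-Rt})$, with finitely many distinct $a_i<R$ and absolutely convergent trigonometric series $P_i$. An almost periodic function that tends to zero vanishes identically. Hence the $P_i$ vanish, one after another. ∎

## 6. The Exponential Dot Product Kernel

The principal spaces in [1] are the spaces $F^2_\mu$ with kernel $\exp(\mu x^Ty)$, whose members extend to entire functions. In these spaces the outcome is quite different.

**Theorem 6.1.** *Let $f$ be entire, and let $H$ be an RKHS of entire functions on $\mathbb C^n$ with locally bounded kernel, such as $F_\mu^2$. Suppose that each coordinate function is the sum of an unconditionally convergent series in $H$ of eigenfunctions of $A_f$. Then every solution of $\dot z=f(z)$ is an entire function of time.*

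*Proof.* Let $z_i=\sum\varphi_m$ be one of these series, and put $M_m(r)=\max_{|z|\le r}|\varphi_m|$. The finite subsums are bounded in $H$, so $\sum|\varphi_m|$ is locally bounded on $\mathbb C^n$. The sub-mean value inequality then gives $\sum_mM_m(r)<\infty$ for every $r$.

Choose $\delta>0$ so that solutions starting in $|z|\le1$ exist and remain in $|z|\le2$ for complex times $|t|\le\delta$. In the identity $\varphi_m(\Phi_tz)=e^{\lambda_mt}\varphi_m(z)$, take $t$ with $\lambda_mt=\delta|\lambda_m|$. This gives $M_m(2)\ge e^{\delta|\lambda_m|}M_m(1)$.

By the three circles theorem, $\log M_m(r)$ is convex in $\log r$. Hence
$$e^{l\delta|\lambda_m|}M_m(2^j)\le M_m(2^{j+l})\qquad(j,l\ge0).$$
It follows that $\sum e^{\lambda_mt}\varphi_m(z)$ converges locally uniformly for $(t,z)\in\mathbb C^{n+1}$. For small $t$, its sum is the $i$-th component of $\Phi_tz$. By the identity theorem, these sums solve the differential equation for all $t$. ∎

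In particular, a single solution with a finite escape time rules out such a series in $F_\mu^2$. The system of Example 1 has Koopman modes of every finite smoothness on the basin of the origin, and it has none in any $F^2_\mu$.

## 7. Discussion

Theorem 4.3 shows that the obstructions to Koopman modes lie entirely on and near the trapped set $S$. Multiple attractors and saddles are not obstructions in themselves, whereas a connecting orbit contained in the workspace always is, since it violates (E). For the damped two-well Duffing oscillator, a large disc has incomplete eigenfunctions. Remove two arbitrarily small open discs that avoid the equilibria and cut the two connecting orbits. By Corollary 4.5, modes exist on the remaining workspace, and (1.1) holds for as long as a solution stays in it.

The series constructed here are atomic decompositions rather than basis expansions, and their auxiliary eigenvalues need not form a discrete set. Some redundancy is unavoidable. Suppose that $X\ne S$ is forward invariant, and that an RKHS of continuous functions contains all smooth functions. Choose a smooth $h$, not identically zero on $X$, that vanishes near $S$. Then $h\circ\Phi_T=0$ on $X$ for large $T$. An expansion $h=\sum c_m\varphi_m$ in an unconditional eigenbasis would give the nontrivial null series $\sum c_me^{\lambda_mT}\varphi_m$, which converges because $\operatorname{Re}\lambda_m\le0$. Such a space therefore has no unconditional eigenbasis. On a basin, Corollary 5.5 confines the ambiguity to terms that decay as rapidly as desired.

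These are existence theorems. They do not assert that any particular DMD algorithm computes the series. Their necessary conditions, however, apply to every method whose output converges unconditionally and uniformly to a series of continuous eigenfunctions.

## 8. Conclusion

For locally Lipschitz systems on compact workspaces, this manuscript characterized both the completeness of the continuous Koopman eigenfunctions and the existence of Koopman modes, without assuming forward invariance. For smooth systems whose trapped set consists of finitely many nonresonant closed orbits, a compact Liouville operator between Sobolev spaces admits fixed modes together with exponential reconstruction. For entire fields and spaces of entire functions, the same combination, with unconditional convergence, requires every solution to be entire.
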